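# Eigenvalue Grouping of the Fisher Information Matrix for Simple ReLU Networks with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information matrix (FIM) of the output weights of a bias-free ReLU network with one hidden layer and $d$-dimensional Gaussian input. For random hidden weights, its leading eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ form groups of sizes $1$, $d$, and $d(d+1)/2-1$. We ask how much of this holds for every hidden weight matrix, of any width, and show the following. 1) The ratio $\lambda_m/\lambda_1$ never exceeds its value for a regular simplex of $m$ neurons. 2) If $1-2/\pi<\rho<1$, the largest possible number of eigenvalues at least $\rho\lambda_2$ is $d+(1/h_\rho+o(1))\log d$, with an explicit constant $h_\rho$. If $0<\rho\le 1-2/\pi$, it is $(1+(1-2/\pi)/\rho+o(1))d$. 3) Every finite strictly decreasing positive sequence occurs as $\lambda_3,\lambda_4,\dots$, already for $d=2$.

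## I. Introduction

The eigenvalues of the Fisher information matrix (FIM) of a neural network determine how quickly gradient descent learns each direction in parameter space. A gap in the spectrum appears in training as a plateau, so it is useful to know where gaps come from.

Takeishi, Iida, and Takeuchi [1] examined the FIM of the last layer of a one hidden layer ReLU network whose hidden weight matrix $W$ is Gaussian. They found one large eigenvalue, a group of $d$ eigenvalues, and then a group of $d(d+1)/2-1$ eigenvalues. They attribute this grouping to the kink of the ReLU. Their decomposition of the FIM is valid for every $W$, but their eigenvalue estimates use the randomness of $W$.

In this paper, we ask **which of the groups are forced by the ReLU itself, and which can be removed by choosing $W$.** The answer is different for each group.

1) The first group is forced in the sense that $\lambda_3<0.732\,\lambda_1$ always. We bound every ratio $\lambda_m/\lambda_1$, optimally for $m\le d+1$.
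2) The second group is forced as well. It can have more than $d$ members, but only logarithmically many more, and then the spectrum falls to about $(1-2/\pi)\lambda_2$ or below. We find the sharp coefficient of $\log d$.
3) The third group is not forced at all.

The logarithm comes from neurons placed on nested narrow cones around a common axis. Each cone contributes one extra eigenvalue, and the dimension leaves room for opening angles between $1/d$ and $1$. We prove that equal spacing of the logarithms of these angles is asymptotically optimal.

Section II reviews earlier work and Section III describes the model. Section IV contains the theorems, and Section V applies them to gradient descent. The appendices solve a one-dimensional extremal problem needed for 2).

## II. Related works

### A. Related works on the spectrum of ReLU kernels

Our FIM is a Gram matrix of the arc-cosine kernel of Cho and Saul [2]. For isotropic weights and infinite width it is diagonalized by spherical harmonics [3], and Takeuchi et al. [4] relate this limit to the decomposition in [1]. Liu, Mao, and Xu [5] find the order of all eigenvalues for antipodally quasi-uniform weights in a fixed dimension. These descriptions require the weights to be spread over the sphere.

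The closest work is that of Murray et al. [6], who use the power series of the kernel to treat arbitrary unit vectors. For our kernel, they show that the trace is at most $\pi\lambda_1$. After the constant term of the kernel is removed, they bound the trace by $(2-2/\pi)d$ times the largest remaining eigenvalue. That eigenvalue may be far larger than $\lambda_2$, and a trace bound does not locate a gap near the index $d$. We also start from the power series. To our knowledge, the extremal problems solved below have not been considered before.

### B. Other related works

Our questions have classical counterparts for the Laplacian. Ashbaugh and Benguria [7] solved an extremal problem for an eigenvalue ratio. Cheng [8] bounded multiplicities on surfaces, whereas Colin de Verdière [9] prescribed any finite part of the spectrum in higher dimensions.

We borrow several techniques. Theorem 1 uses the interpolation method for energy bounds on spheres, as in Cohn and Kumar [10]. The singularity of order $3/2$ in Lemma 4 is the one that governs eigenvalue decay in Bietti and Bach [11]. The appendices use total positivity [12], a stationarity condition familiar from eigenvalue ratios of strings [13], and sign changes of test vectors as in optimal matrix scaling [14].

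## III. Preliminaries

### A. Network and Fisher information matrix

Let $d\ge2$, let $x\in\mathbb R^d$ be a standard normal row vector, and let $W\in\mathbb R^{d\times p}$ have nonzero columns $W^{(i)}$. The hidden layer outputs $X=\varphi(xW)$, where $\varphi(z)=\max(z,0)$. The network outputs $Xv^T$ plus $N(0,\sigma^2)$ noise. The FIM of $v$ is $J/\sigma^2$, where $J=E[X^TX]$.

Call $u_i=W^{(i)}/\|W^{(i)}\|$ the direction and $\mu_i=\|W^{(i)}\|^2/2$ the mass of neuron $i$. By [1, Lemmas 1 and 2],
$$J_{ij}=\sqrt{\mu_i\mu_j}\,\kappa(u_i\cdot u_j),\qquad \kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi}=\sum_{n\ge0}\kappa_nt^n .$$
Here $\kappa_0=1/\pi$, $\kappa_1=1/2$, $\kappa_n=0$ for odd $n\ge3$, and $\kappa_n$ is positive and of order $n^{-5/2}$ for even $n\ge2$. We have $\kappa(1)=1$ and
$$\kappa'(t)=\frac12+\frac{\arcsin t}{\pi},\qquad \kappa''(t)=\frac1{\pi\sqrt{1-t^2}} .$$
Merging neurons of equal direction, and adding their masses, preserves the nonzero eigenvalues of $J$.

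### B. Facts on eigenvalues

For a positive-semidefinite matrix $G$, let $\lambda_j(G)$ be its $j$-th largest eigenvalue, taken to be zero beyond the size of $G$. For $t\ge0$, let $N(G,t)$ be the number of eigenvalues greater than $t$.

**(P1)** Weyl's inequality gives $N(G+G',t+t')\le N(G,t)+N(G',t')$. Also $N(G,0)=\operatorname{rank}G$, and $N(G,t)\le\operatorname{tr}G/t$ for $t>0$.

**(P2)** The Gram matrix of vectors $f_i$ has the same nonzero eigenvalues as $\sum_i f_i\otimes f_i$. Hence $N(G,t+t')\le N(G_1,t)+N(G_2,t')$ for complementary principal submatrices $G_1,G_2$.

**(P3)** Let $\odot$ denote the Hadamard product. If $G\preceq I$, and $\Omega\succeq0$ has diagonal entries at most $b$, then $G\odot\Omega\preceq bI$. This is the Schur product theorem applied to $I-G$.

**(P4)** In a finite family of vectors, multiply $l$ linearly independent members by $T\to\infty$. The $(l+j)$-th Gram eigenvalue converges to the $j$-th Gram eigenvalue of the other members projected onto the orthogonal complement of those $l$. The convergence is uniform while the other members stay bounded.

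To check (P4), let $\Pi$ be that projection and let $G=\sum f_i\otimes f_i$ over the other members. The upper bound is the min-max principle. The lower bound follows from $G\succeq(1-\epsilon)\Pi G\Pi-\epsilon^{-1}(I-\Pi)G(I-\Pi)$.

## IV. Main result

### A. Notation

We write $\lambda_j=\lambda_j(J)$ and $\rho_*=1-2/\pi$. The symbol $[f_{ij}]$ denotes the matrix with entries $\sqrt{\mu_i\mu_j}f_{ij}$. Constants $C$ never depend on $d$, $p$, or $W$.

For $0<\rho<1$, the largest possible size of the second group at tolerance $\rho$ is
$$M_d(\rho)=\sup_{p,\,W:\ \lambda_2>0}\#\{j\ge2:\lambda_j\ge\rho\lambda_2\}.$$
Define
$$k(s)=(2\cosh s)^{3/2}-2\cosh(3s/2),\qquad \Sigma_\pm(h)=\sum_{n\in\mathbb Z}(\pm1)^nk(nh).$$
For $\rho_*<\rho<1$, let $h_\rho$ be the solution $h\ge3$ of
$$\Sigma_-(h)=\rho\,\Sigma_+(h).$$
Appendix A shows that $h_\rho$ exists, is unique and continuous in $\rho$, and tends to infinity as $\rho\to1$. It also shows that
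$$\tfrac12e^{-|s|/2}\le k(s)\le\tfrac32e^{-|s|/2}.\tag{1}$$

### B. Summary of findings

Theorem 1 bounds $\lambda_m/\lambda_1$, Theorem 2 determines $M_d(\rho)$ for large $d$, and Theorem 3 prescribes the spectrum from $\lambda_3$ on. The central result is Theorem 2. It shows that $M_d(\rho)$ jumps from $d+\Theta(\log d)$ to about $2d$ when $\rho$ comes down to $\rho_*\approx0.363$.

*Remark 1:* We have $h_{1/2}\approx4.71$ and $h_{0.9}\approx8.46$, so the logarithmic term grows slowly. It nevertheless rules out any inequality $\lambda_{d+l}\le c\lambda_2$ with fixed $l$ and $c<1$.

*Remark 2:* Theorem 2 is unchanged if all columns must have the same norm, because ratios of masses can be approximated by repeating neurons.

### C. The first group

**Lemma 1.** Let $-1/2\le t_0<0$. There are $\alpha>0$, $b_1\ge2$, and $b_0$ such that
$$t\le\alpha\bigl(b_0+b_1\kappa(t)-\kappa(t)^2\bigr)\qquad(-1\le t\le1),$$
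with equality exactly at $t=t_0$ and $t=1$.

*Proof of Lemma 1:* Let $\tau=\kappa^{-1}$ on $[0,1]$ and $z_0=\kappa(t_0)$. Put
$$P(z)=t_0+\tau'(z_0)(z-z_0)-\alpha(z-z_0)^2-\tau(z),$$
with $\alpha$ chosen so that $P(1)=0$. Since $\tau$ is strictly concave,
$$\alpha(1-z_0)=\tau'(z_0)-\frac{1-t_0}{1-z_0}>0.\tag{2}$$
We must show that $P>0$ away from $z_0$ and $1$, and that $b_1=2z_0+\tau'(z_0)/\alpha$ is at least 2.

By (2), $P'(1)$ has the sign of $-H(t_0)$, where $H=(1-\kappa)(1+\kappa')-2(1-t)\kappa'$. For $t\le0$,
$$H'=\kappa'(1-\kappa')-\kappa''(1+\kappa-2t)\le\tfrac14-\tfrac1\pi<0 .$$
Hence $H(t_0)\ge H(0)=(\pi-3)/(2\pi)>0$, and $P'(1)<0$.

With $\phi=\pi-\arccos\tau(z)$, we have $P''=\pi^2/(\phi^3\sin\phi)-2\alpha$. The function $\phi^3\sin\phi$ is strictly log-concave on $(0,\pi)$ and vanishes at both ends. Thus $P''<0$ exactly on an interval $(z_1,z_2)$ with $0<z_1<z_2<1$. The interval is nonempty because $P(z_0)=P'(z_0)=P(1)=0$.

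On $[z_2,1)$, convexity and $P'(1)<0$ give $P>0$. This forces $z_0<z_1$, since $z_0\in[z_1,z_2)$ would give $P(z_2)<0$. Convexity now gives $P>0$ on $[0,z_1]\setminus\{z_0\}$, and concavity gives $P>0$ on $[z_1,z_2]$.

Finally, by (2), $b_1\ge2$ follows from $2(1-t_0)\kappa'(t_0)\ge1$. On $[-1/2,0]$ we have $\kappa'(t)\ge1/2+t/3$ by concavity, so $2(1-t)\kappa'(t)\ge1-t(1+2t)/3\ge1$. ∎

**Theorem 1.** Let $m\ge3$ and $z=\kappa(-1/(m-1))$. For all $d$, $p$, and $W$,
$$\frac{\lambda_m}{\lambda_1}\le\frac{1-z}{1+(m-1)z}.$$
Equality holds if and only if, after equal directions are merged, the neurons have equal masses and point to the $m$ vertices of a regular simplex centered at the origin. In particular, the bound is attained when $m\le d+1$.

*Proof of Theorem 1:* Normalize $\operatorname{tr}J=\sum_i\mu_i=1$, and put $t_0=-1/(m-1)$. The simplex has the eigenvalue $\Lambda=(1+(m-1)z)/m$ once and $\ell=(1-z)/m$ with multiplicity $m-1$. Let $Q=\Lambda^2+(m-1)\ell^2$, and note that $Q\le\Lambda$.

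Set $Z_n=\sum_{i,j}\mu_i\mu_j\kappa(u_i\cdot u_j)^n$. The test vector $(\sqrt{\mu_i})$ gives $Z_1\le\lambda_1$, and $Z_2=\sum_j\lambda_j^2$. By Lemma 1,
$$0\le\Bigl\|\sum_i\mu_iu_i\Bigr\|^2\le\alpha(b_0+b_1Z_1-Z_2).\tag{3}$$
The simplex gives equality throughout, so $b_0=Q-b_1\Lambda$. Therefore $Z_2\le Q+b_1(\lambda_1-\Lambda)$.

Suppose that $\lambda_m/\lambda_1\ge\ell/\Lambda$, and write $\lambda_1=\xi\Lambda$. If $\xi<1$, then
$$\xi^2Q\le Z_2\le Q-2\Lambda(1-\xi)\le(2\xi-1)Q,$$
which is impossible. Hence $\xi\ge1$, and the trace forces the nonzero spectrum to be that of the simplex. This proves the bound.

In that case (3) consists of equalities. All inner products then lie in $\{t_0,1\}$, and $\sum_i\mu_iu_i=0$. A direction of total mass $\mu$ therefore satisfies $\mu+t_0(1-\mu)=0$, that is, $\mu=1/m$. ∎

### D. Decomposition of the matrix $J$

Fix a unit vector $e$ and write $u_i=c_ie+y_i$ with $y_i\perp e$. We call $A=[\kappa(c_ic_j)]$ the axial part of $J$. Define a continuous function on $[0,1]$ by
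$$\omega(t)=\frac{1-\kappa(t)}{(1-t)\kappa'(t)}-1,\qquad\omega(1)=0 .$$

**Lemma 2.** We have $A\preceq J$ and $\omega\le\rho_*$. Moreover, let $\epsilon>0$, and let $\delta>0$ be small enough in terms of $\epsilon$. Suppose that $|c_i-\bar c|\le\delta$ for all $i$, for some $\bar c\in[0,1]$. Then
$$J=A+B+B\odot\Omega,\qquad B=[g(c_i)g(c_j)\,y_i\cdot y_j],\qquad g(c)=\frac{\kappa'(c\bar c)}{\sqrt{\kappa'(\bar c^2)}},$$
where $0<g(c_i)\le1$, $\Omega\succeq0$, and $\Omega_{ii}\le\omega(\bar c^2)+\epsilon$.

*Proof of Lemma 2:* We have $J-A=[y_i\cdot y_j]\odot\Gamma$, where
$$\Gamma_{ij}=\int_0^1\kappa'(c_ic_j+t\,y_i\cdot y_j)\,dt .$$
Since $\kappa'$ has nonnegative coefficients, the Schur product theorem gives $\Gamma\succeq(\kappa'(c_ic_j))_{ij}\succeq0$. Thus $A\preceq J$.

The Schur complement of the kernel $\kappa'(cc')$ at the point $\bar c$ is positive-semidefinite. This means $(\kappa'(c_ic_j))_{ij}\succeq(g(c_i)g(c_j))_{ij}$, and in particular $g\le1$. For $\delta\le1/2$ we have $g(c_i)\ge1/3$. Hence $\Omega_{ij}=\Gamma_{ij}/(g(c_i)g(c_j))-1$ defines a positive-semidefinite matrix. The entry $\Omega_{ii}$ is a uniformly continuous function of $(c_i,\bar c)$ and equals $\omega(\bar c^2)$ when $c_i=\bar c$.

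Finally, $\omega\le\rho_*$ is equivalent to $D(t)=(1+\rho_*)(1-t)\kappa'(t)-1+\kappa(t)\ge0$. We have $D(0)=D(1)=0$, and
$$D'(t)=\frac{1+\rho_*}{\pi}\sqrt{\frac{1-t}{1+t}}-\rho_*\kappa'(t)$$
is decreasing. Hence $D\ge0$. ∎

The matrix $B$ has rank at most $d-1$, and $B\odot\Omega$ is controlled by (P3). The next two lemmas concern $A$.

**Lemma 3.** Assume $\lambda_2(A)\le1$, and let $\epsilon>0$.

1) If $\bar c$ is the $\mu$-weighted mean of the $c_i$, then $\sum_i\mu_i(c_i-\bar c)^2\le2\pi$.
2) If all $|c_i|\le1-\delta$, then $N(A,\epsilon)\le C(\delta,\epsilon)$.
3) If $c_i=e^{-a_i}$ with $\alpha\le a_i\le R\alpha$ and $0<\alpha\le1$, then $N(A,\epsilon)\le C(R,\epsilon)$.

*Proof of Lemma 3:* Let $\Phi(c)=(\sqrt{\kappa_n}c^n)_{n\ge0}\in\ell^2$, so that $A$ is the Gram matrix of the vectors $\sqrt{\mu_i}\Phi(c_i)$. For a scalar or vector function $f$, put
$$V(f)=\min_z\sum_i\mu_i\|f(c_i)-z\|^2=\frac1{2\bar\mu}\sum_{i,j}\mu_i\mu_j\|f(c_i)-f(c_j)\|^2,\qquad\bar\mu=\sum_i\mu_i .$$

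Let $\chi=\langle w,\Phi\rangle$, where $\|w\|=1$ and $w_0=0$. Then $[\kappa_0+\chi(c_i)\chi(c_j)]\preceq A$. By (P2), the left side has the nonzero spectrum of a $2\times2$ matrix with determinant $\bar\mu V(\chi)/\pi$ and trace at most $\bar\mu$. The smaller eigenvalue is at least the quotient of these, so $V(\chi)\le\pi$. The choice $\chi(c)=c/\sqrt2$ gives 1).

Suppose that $\|\Phi(c_i)-\Phi(c_j)\|\le L|\chi(c_i)-\chi(c_j)|$ for all $i,j$. Projecting orthogonally to the minimizer $z$ gives $\sum_{j\ge2}\lambda_j(A)\le V(\Phi)\le\pi L^2$. Hence $N(A,\epsilon)\le1+\pi L^2/\epsilon$.

For 2), take $\chi(c)=c/\sqrt2$ and note that $\Phi'$ is bounded on $[-1+\delta,1-\delta]$.

For 3), take $w_n$ proportional to $\sqrt{\kappa_n}$ for $1/\alpha\le n\le3/\alpha$, and zero otherwise. These $\kappa_n$ sum to at least $\alpha^{3/2}/C$. For $\alpha\le a\le R\alpha$ we obtain
$$-\frac{d}{da}\chi(e^{-a})\ge\frac{e^{-3R}}{C}\alpha^{-1/4},\qquad\Bigl\|\frac d{da}\Phi(e^{-a})\Bigr\|^2=\sum_nn^2\kappa_ne^{-2na}\le C\alpha^{-1/2}.$$
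Thus $L$ depends only on $R$. ∎

Let $S=[\kappa(c_ic_j)-\kappa(c_i)\kappa(c_j)]$. This is the Gram matrix of the vectors $\sqrt{\mu_i}\Phi(c_i)$ projected orthogonally to $\Phi(1)$. Hence $0\preceq S\preceq A$ and $\operatorname{rank}(A-S)\le1$. When $c_i=e^{-a_i}$ with $a_i>0$, put $s_i=\frac12\log a_i$ and $\nu_i=\gamma\mu_ia_i^{3/2}$, where $\gamma=2\sqrt2/(3\pi)$, and define
$$K_{ij}=\sqrt{\nu_i\nu_j}\,k(s_i-s_j).\tag{4}$$

**Lemma 4.** For every $\epsilon>0$ there is $\eta>0$ such that $|S_{ij}-K_{ij}|\le\epsilon K_{ij}$ whenever $0<a_i,a_j\le\eta$.

*Proof of Lemma 4:* We have $K=[\gamma k_0(a_i,a_j)]$, where
$$k_0(a,b)=(a+b)^{3/2}-a^{3/2}-b^{3/2}=\int_0^a\!\!\int_0^b\tfrac34(t+t')^{-1/2}\,dt'\,dt .$$
The function $F(a)=\kappa(e^{-a})$ satisfies $F''(a)\sim\frac34\gamma a^{-1/2}$ as $a\to0$. Further,
$$F(a+b)-F(a)F(b)=\int_0^a\!\!\int_0^bF''(t+t')\,dt'\,dt-(1-F(a))(1-F(b)).$$
The last product lies between $0$ and $ab$, and $ab\le\frac43\sqrt{a+b}\,k_0(a,b)$. ∎

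### E. The second group

The following lemma solves the one-dimensional problem. Its proof is in Appendix C.

**Lemma 5.** Let $K$ be any matrix of the form (4), with $\nu_i>0$ and all $s_i$ in an interval of length $L$. Let $\rho_*<\rho'<\rho<1$.

1) $\operatorname{tr}K\le C(L+1)\lambda_1(K)$.
2) At most $L/h_{\rho'}+C(\rho,\rho')$ eigenvalues of $K$ are at least $\rho\lambda_1(K)$.
3) If the $s_i$ are equally spaced with step $h_\rho$, and $\nu_i=1/\Sigma_+(h_\rho)$, then all eigenvalues of $K$ lie in $[\rho,1]$.

It has the following consequence for the axial part, proved in the next subsection.

**Lemma 6.** For $0<\rho<1$ there are $\eta\in(0,1/2]$ and $C$ with the following property. If $\lambda_2(A)\le1$, $c_i=e^{-a_i}$, $0\le a_i\le\eta$, and $\sum_i\mu_ia_i\le2d$, then $N(A,\rho)\le C\log d$. If $\rho_*<\rho'<\rho$, then $\eta$ and $C$ can be chosen so that $N(A,\rho)\le(\log d)/h_{\rho'}+C$.

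**Theorem 2.** For fixed $\rho$, as $d\to\infty$,
$$M_d(\rho)=\begin{cases}d+\bigl(1/h_\rho+o(1)\bigr)\log d&\text{if }\rho_*<\rho<1,\\[2pt] \bigl(1+\rho_*/\rho+o(1)\bigr)d&\text{if }0<\rho\le\rho_* .\end{cases}$$

*Proof of Theorem 2:*

**1) Upper bounds.** Fix $0<\epsilon<\rho/5$. If $\rho>\rho_*$, also fix $\rho'\in(\rho_*,\rho)$ and require $\rho-5\epsilon>\rho'$. Take $\eta$ from Lemma 6 at the level $\rho-5\epsilon$. Take $\delta\le1/2$ as in Lemma 2, so small that $1-3\delta\ge e^{-\eta}$ and $\omega(c^2)\le\epsilon$ for $1-2\delta\le c\le1$.

Scale $W$ so that $\lambda_2=1$, and let $e$ be a top eigenvector of $\sum_i\mu_iu_iu_i^T$. Since $\frac12[u_i\cdot u_j]\preceq J$, we have
$$\sum_i\mu_iy_iy_i^T\preceq2I,\qquad\sum_i\mu_i(1-c_i^2)\le2d.\tag{5}$$
Choose the sign of $e$ so that the weighted mean $\bar c$ is nonnegative. By 1) of Lemma 3, the neurons with $|c_i-\bar c|>\delta$ have total mass at most $2\pi/\delta^2$. Delete them, and apply Lemma 2 to the others. By (P1) and (P2), the original matrix satisfies
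$$\#\{j:\lambda_j\ge\rho\}\le N(J,\rho-\epsilon)\le d+N(A+B\odot\Omega,\rho-2\epsilon)+C.\tag{6}$$

Both $A$ and $B$ are dominated by a principal submatrix of $J$, so their second eigenvalues are at most 1. By (5), $\lambda_1(B)\le2$. Therefore $\operatorname{tr}B\le d$, and $B\preceq I+w^Tw$ for a unit row vector $w$. Put $b=\omega(\bar c^2)+\epsilon$. Since $\operatorname{tr}((w^Tw)\odot\Omega)\le b$, (P3) gives
$$N(B\odot\Omega,b+\epsilon)\le b/\epsilon,\qquad\operatorname{tr}(B\odot\Omega)\le bd.\tag{7}$$

Suppose first that $\bar c\le1-2\delta$. Then $N(A,\epsilon)\le C$ by 2) of Lemma 3, so (6) is at most $d+N(B\odot\Omega,\rho-3\epsilon)+C$. Recall that $b\le\rho_*+\epsilon$. If $\rho>\rho_*$, the first bound in (7) gives $d+C$. For any $\rho$, the second gives $d+(\rho_*+\epsilon)d/(\rho-3\epsilon)+C$.

Suppose next that $\bar c>1-2\delta$. Then $b\le2\epsilon$, so (6) is at most $d+N(A,\rho-5\epsilon)+C$. Here $0\le a_i\le\eta\le1/2$, which implies $a_i\le1-c_i^2$. Thus (5) lets us apply Lemma 6. The result is $d+(\log d)/h_{\rho'}+C$ if $\rho>\rho_*$, and $d+C\log d$ in any case.

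Letting $\rho'\to\rho$ or $\epsilon\to0$, respectively, proves the two upper bounds.

**2) Lower bound for $\rho>\rho_*$.** Fix $\rho''\in(\rho,1)$, put $h=h_{\rho''}$, and choose $\epsilon>0$ with $\rho''-\epsilon>\rho(1+3\epsilon)$. Choose $\eta$ small enough for Lemma 4, and for Lemma 2 with $\bar c=1$.

Let $e,e_1,\dots,e_{d-1}$ be an orthonormal basis. A *cone* with parameters $(a,m)$ consists of the $2(d-1)$ directions $ce\pm\sqrt{1-c^2}\,e_l$, where $c=e^{-a}$, sharing the mass $m$ equally. Take $q$ cones with
$$a_j=\eta e^{-2(j-1)h},\qquad m_j=\frac{a_j^{-3/2}}{\gamma\Sigma_+(h)}\qquad(1\le j\le q).$$
Since $\sum_jm_j(1-e^{-2a_j})\le Ce^{qh}$, this sum is less than $d-1$ for some $q=(\log d)/h-O(1)$.

A cone contributes $mg(c)^2(1-c^2)/(d-1)$ times the identity of $e^\perp$ to $\sum_i\mu_ig(c_i)^2y_iy_i^T$. Add one more cone $(a_0,m_0)$, with $m_0$ chosen so that the total is the identity. Then $B$ is an orthogonal projection of rank $d-1$, and $0\preceq B\odot\Omega\preceq\epsilon I$. The new cone has $m_0a_0\le Cd$. It contributes at most $Cd\sqrt{a_0}$ to $\operatorname{tr}S$, which is at most $\epsilon$ when $a_0$ is small.

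Neurons of the same cone can be merged in $S$. Lemma 4 and 3) of Lemma 5 then give $\lambda_q(S)\ge\rho''-\epsilon$ and $\lambda_1(S)\le1+2\epsilon$. Also $SB=0$, because the $y_i$ of each cone sum to zero. Hence
$$J^\circ=[\kappa(u_i\cdot u_j)-\kappa(c_i)\kappa(c_j)]=S+B+B\odot\Omega$$
satisfies $\lambda_{d-1+q}(J^\circ)\ge\rho''-\epsilon$ and $\lambda_1(J^\circ)\le1+3\epsilon$.

Finally, add a neuron of direction $e$ and let its mass tend to infinity. By (P4), $\lambda_{j+1}\to\lambda_j(J^\circ)$. Thus $M_d(\rho)\ge d-1+q$, and we let $\rho''\to\rho$.

**3) Lower bound for $\rho\le\rho_*$.** Let $U\in\mathbb R^{d\times q}$ have orthonormal rows, and put $W=(U,-U)$ and $P=U^TU$. Then $J$ is orthogonally similar to the direct sum of $P/2$ and $F+F_0$. Here $F_0\succeq0$ has rank one, and
$$F_{ij}=\sqrt{P_{ii}P_{jj}}\,f(u_i\cdot u_j),\qquad f(t)=\sum_{n\ge2}\kappa_nt^n,\qquad f(1)=\rho_*/2 .$$
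Since $f(t)/t$ has nonnegative coefficients, (P3) gives $F\preceq(\rho_*/2)I$. Hence $\lambda_2\le1/2$.

For $\rho=\rho_*$, take $U=I$. Then $F=(\rho_*/2)I$, so $M_d(\rho_*)\ge2d-1$.

For $\rho<\rho_*$, fix $1<\tau<\rho_*/\rho$, let $q=\lceil\tau d\rceil$, and let $P$ be a uniformly random projection of rank $d$. For a fixed unit vector $w$, the number $wPw^T$ is within a factor $1\pm\epsilon$ of $d/q$, except with probability $2e^{-\epsilon^2d/C}$ [15]. Apply this to the coordinate vectors and their normalized pairwise sums. We obtain $P$ with $P_{ij}=\delta_{ij}/\tau+o(1)$ uniformly.

Then $F_{ii}=\rho_*/(2\tau)+o(1)$. Since $0\le f(t)\le t^2$ and $\sum_{i,j}P_{ij}^2=d$,
$$\sum_{i\ne j}F_{ij}^2\le C\sum_{i\ne j}P_{ij}^4=o(d).$$
So all but $o(d)$ eigenvalues of $F$ exceed $\rho/2$. Therefore $M_d(\rho)\ge d+q-o(d)$, and we let $\tau\to\rho_*/\rho$. ∎

### F. Proof of Lemma 6

Lemma 5 measures eigenvalues against the largest one, whereas we control only the second. We show that removing one bounded range of scales closes this difference.

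Fix a small $\epsilon\le1/10$, and take $\eta\le1/2$ from Lemma 4. Let $\mathcal I_0=\{i:a_i\le d^{-2}\}$. On this set $S$ has trace at most $C\sum_{i\in\mathcal I_0}\mu_ia_i^{3/2}\le C$. From now on, consider only the other indices, for which $s_i\in[-\log d,0]$.

Let $v,v'$ be nonnegative vectors supported on $\{s_i\le s^*\}$ and $\{s_i\ge s^*+\ell\}$, respectively. Put
$$Y=\sum_iv_i\sqrt{\nu_i}\,e^{-(s^*-s_i)/2},\qquad Y'=\sum_iv_i'\sqrt{\nu_i}\,e^{-(s_i-s^*-\ell)/2}.$$
By (1), $vKv'^T\le\frac32e^{-\ell/2}YY'$, while $vKv^T\ge Y^2/2$ and $v'Kv'^T\ge Y'^2/2$. By Lemma 4, there is therefore $\ell=\ell(\epsilon)$ such that
$$0\le vSv'^T\le\epsilon\sqrt{(vSv^T)(v'Sv'^T)}.\tag{8}$$

Let $s^*$ be the smallest $s_j$ for which $S$ has norm greater than $1/(1-\epsilon)$ on $\{s_i\le s_j\}$. Put $\mathcal I_1=\{i:s^*\le s_i\le s^*+\ell\}$, or $\mathcal I_1=\emptyset$ if there is no such $s_j$. Let $\mathcal I_2$ consist of the remaining indices.

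By definition, $S$ has norm at most $1/(1-\epsilon)$ on $\{s_i<s^*\}$. The same holds on $\{s_i>s^*+\ell\}$. Otherwise, take the Perron–Frobenius vectors of this set and of $\{s_i\le s^*\}$. By (8), they span a plane on which the Rayleigh quotient of $S$ exceeds 1, contradicting $\lambda_2(S)\le\lambda_2(A)\le1$.

Apply (8) to the two parts of the Perron–Frobenius vector on $\mathcal I_2$. This gives $\|S_{\mathcal I_2}\|\le(1+\epsilon)/(1-\epsilon)$. Since $K$ has positive entries, Lemma 4 now gives
$$\|K_{\mathcal I_2}\|\le1+4\epsilon,\qquad\|S_{\mathcal I_2}-K_{\mathcal I_2}\|\le2\epsilon .$$
By 3) of Lemma 3, $N(S_{\mathcal I_1},\epsilon)\le N(A_{\mathcal I_1},\epsilon)\le C$. Combining the three sets by (P2), we get
$$N(A,\rho)\le1+N(S,\rho)\le N(K_{\mathcal I_2},\rho-4\epsilon)+C .$$
For $4\epsilon<\rho$, the first claim follows from 1) of Lemma 5 with $L=\log d$. For $(\rho-4\epsilon)/(1+4\epsilon)>\rho'$, the second follows from 2) of Lemma 5. ∎

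### G. The remaining eigenvalues

**Theorem 3.** Let $d\ge2$ and $\ell_1>\dots>\ell_q>0$. There is $W\in\mathbb R^{d\times(q+2)}$ with $\lambda_{j+2}=\ell_j$ for $1\le j\le q$.

*Proof of Theorem 3:* Work in $L^2$ of the input distribution. Put $f_\theta=\varphi(x_1+\theta x_2)$, and let $\mathcal V$ be the span of $x_11_{\{x_1>0\}}$ and $x_21_{\{x_1>0\}}$. For $\theta>0$, the function
$$\psi_\theta=f_\theta-(x_1+\theta x_2)1_{\{x_1>0\}}$$
is nonzero, is supported on $\{|x_1|\le\theta|x_2|\}$, and satisfies $|\psi_\theta|\le\theta|x_2|$. As $\theta\to0$, it follows that $\|\psi_\theta\|=o(\theta)$ and that $\psi_\theta/\|\psi_\theta\|\to0$ weakly.

The normalized projection of $f_\theta$ onto $\mathcal V^\perp$ therefore tends weakly to zero. So we can choose $\theta_1>\dots>\theta_q$ successively to make these projections as nearly orthogonal as we wish. Further, $\operatorname{span}\{f_0,f_\theta\}\to\mathcal V$. Hence, for any $\epsilon>0$, we can choose $\theta_0,\dots,\theta_q$ so that the normalized projections of $f_{\theta_1},\dots,f_{\theta_q}$ onto $\{f_0,f_{\theta_0}\}^\perp$ have a Gram matrix within $\epsilon$ of $I$ in operator norm.

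Take $\epsilon<1/4$ so small that the intervals $[(1-4\epsilon)\ell_j,(1+4\epsilon)\ell_j]$ are disjoint, and let $\xi$ range over their product. Scale $f_{\theta_j}$ so that its projection has squared norm $\xi_j$, and multiply $f_0$ and $f_{\theta_0}$ by $T$. By (P4), for one large $T$,
$$(1-2\epsilon)\xi_j\le\lambda_{j+2}\le(1+2\epsilon)\xi_j$$
throughout the box. Thus the continuous function $\lambda_{j+2}-\ell_j$ has opposite signs on the two faces where $\xi_j$ is extreme. By the Poincaré–Miranda theorem, these $q$ functions have a common zero. ∎

## V. Behavior of gradient descent

Under gradient flow on the population loss $\frac12(v-v^*)J(v-v^*)^T$, the $j$-th eigendirection is learned with a time constant $T_j$ proportional to $1/\lambda_j$. As in [1], we regard the number of directions learned by a given time as the effective number of parameters.

At time $RT_2$ with $R>1$, the largest value of this number over all hidden layers is $1+M_d(1/R)$. By Theorem 2, it is $d+O(\log d)$ for $R<\pi/(\pi-2)\approx2.75$. From that value of $R$ on, it is about $(1+\rho_*R)d$. Thus no hidden layer, whether random, designed, or trained, gets substantially beyond $d$ effective parameters without this delay.

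Giving each neuron its own fixed learning rate replaces $J$ by $DJD$ with a positive diagonal matrix $D$. This is the matrix $J$ of the weights $WD$, so Theorems 1 and 2 also limit every fixed diagonal preconditioner.

## VI. Conclusion

We determined how much of the eigenvalue grouping of a simple ReLU network holds for arbitrary hidden weights. The regular simplex is extremal for the first group. The second group has at most $d+O(\log d)$ members at every tolerance above $1-2/\pi$, and we found the sharp coefficient of the logarithm. The third group depends on the choice of weights.

Since $h_\rho\to\infty$ as $\rho\to1$, the exact multiplicity of a positive $\lambda_2$ is at most $d+o(\log d)$. The simplex attains $d$. We do not know whether the exact multiplicity can exceed $d$.

## Appendix A. Definition of $h_\rho$

For $s\ge0$, put $x=e^{-s/2}$. Then
$$k(s)=\tfrac32x-x^3+\sum_{j\ge2}\binom{3/2}{j}x^{4j-3}.$$
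The last series alternates, begins with $\frac38x^5$, and has terms of decreasing size. This proves (1).

Let $x_0=0.272$ and $s_0=-2\log x_0<3$. For $s\ge s_0$, the terms still decrease after two differentiations, because $(9/5)^2x_0^4<1$. Hence
$$1-2\cdot3^{l-1}x^2\le\frac{(-2)^lk^{(l)}(s)}{3x/2}\le1\qquad(l=0,1,2;\ s\ge s_0).\tag{9}$$

Put $r(h)=\Sigma_-(h)/\Sigma_+(h)$ for $h\ge s_0$. By (9), $\Sigma_+$ is decreasing, and $\Sigma_-\ge k(0)-3x_0>0$, where $k(0)=2\sqrt2-2$. Also
$$\Sigma_-'(h)=2\sum_{n\ge1}(-1)^{n-1}n|k'(nh)|>0,$$
since the ratio of the sizes of consecutive terms is at most $2x_0/(1-2x_0^2)<1$. Thus $r$ increases strictly and continuously to 1.

At $e^{-h/2}=0.15$, (9) gives
$$r(h)\le\frac{k(0)-2k(h)+2k(2h)}{k(0)+2k(h)}\le\frac{0.453}{1.271}<\rho_* .$$
So $h_\rho=r^{-1}(\rho)$ has the stated properties, and $e^{-h_\rho/2}<0.15$.

## Appendix B. Sign changes and convexity

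We use two classical results.

- The rule of signs [16, Part V, Problems 77 and 80]. The number of real zeros of a nonzero exponential sum, counted with multiplicity, is at most the number of sign changes of its coefficients. Likewise, the number of real zeros of a nonzero Laplace transform is at most the number of sign changes of its density.
- The Gantmacher–Krein theorem [12]. If all minors of a square matrix are positive, then its eigenvalues are positive and simple, and its $m$-th eigenvector has exactly $m-1$ sign changes.

**Lemma 7.** Let $s_1<\dots<s_n$. If a nonzero sequence $(w_j)$ has $l$ sign changes, then $\sum_jw_jk(s-s_j)$ has at most $l$ real zeros, counted with multiplicity. Moreover, all minors of $(k(s_i-s_j))_{ij}$ are positive.

*Proof of Lemma 7:* Put $a=e^{2s}$ and $a_j=e^{2s_j}$. After positive rescalings, it suffices to count the positive zeros of $F(a)=\sum_jw_jk_0(a,a_j)$.

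The function $G(t)=\sum_jw_j(1-e^{-ta_j})$ vanishes at 0, and $G'$ has at most $l$ zeros. By Rolle's theorem, $G$ has at most $l$ positive zeros. Hence
$$F'(a)=\frac32\sum_jw_j\bigl(\sqrt{a+a_j}-\sqrt a\bigr)=\frac3{4\sqrt\pi}\int_0^\infty e^{-ta}G(t)t^{-3/2}\,dt$$
has at most $l$ positive zeros. Since $F(0)=0$, the same holds for $F$.

Consequently $\det(k(s_i'-s_j))$ never vanishes for two increasing tuples $s',s$ of equal length. Such pairs form a connected set. The determinant is positive when $s'=s$ and the points are far apart, so it is always positive. ∎

**Lemma 8.** Let $0\le\beta\le1/(\pi-1)$. For $\Delta\in[s_0,\infty)^m$, with indices taken modulo $m$, put $\Delta_{j,n}=\Delta_j+\dots+\Delta_{j+n-1}$. Then the function
$$\mathcal E(\Delta)=\sum_{j=1}^m\Bigl(\sum_{n\ge1\text{ odd}}k(\Delta_{j,n})-\beta\sum_{n\ge2\text{ even}}k(\Delta_{j,n})\Bigr)$$
is convex.

*Proof of Lemma 8:* Fix a direction $\xi\in\mathbb R^m$, and put
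$$Q_n=\sum_je^{-\Delta_{j,n}/2}(\xi_j+\dots+\xi_{j+n-1})^2 .$$
Separating the last summand in the square gives $Q_n\le2x_0Q_{n-1}+2x_0^{n-1}Q_1$. By (9), the second derivative in the direction $\xi$ satisfies
$$\tfrac83\mathcal E''\ge(1-6x_0^2)\sum_{n\text{ odd}}Q_n-\beta\sum_{n\text{ even}}Q_n\ge\Bigl(1-6x_0^2-2\beta x_0-\frac{2\beta x_0}{1-x_0^2}\Bigr)\sum_{n\text{ odd}}Q_n .$$
The coefficient is at least $0.556-0.529>0$. ∎

## Appendix C. Proof of Lemma 5

**1)** Test $K$ on the vector $(\sqrt{\nu_i})$ restricted to the points of a unit interval. By (1), these points have $\sum\nu_i\le C\lambda_1(K)$. Now sum over at most $L+1$ intervals.

**2)** In this part, $\lambda_j$ denotes $\lambda_j(K)$. Suppose that $m\ge2$ and $\lambda_m\ge\rho\lambda_1$.

*Reduction to $m$ points.* Keeping the size of $K$ fixed, maximize $\lambda_m/\lambda_1$ over all points in the closed interval and all nonnegative weights of sum one. A maximizer exists by compactness. Delete zero weights and merge equal points. This leaves $s_1<\dots<s_n$ with $n\ge m$. By Lemma 7, the Gantmacher–Krein theorem applies.

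Let $v^{(l)}$ be the unit eigenvectors, with $v^{(1)}>0$, and put
$$H_l(s)=\lambda_l^{-1}\sum_j\sqrt{\nu_j}\,v^{(l)}_jk(s-s_j).$$
Then $v^{(l)}_j=\sqrt{\nu_j}H_l(s_j)$. Differentiating the simple eigenvalues gives
$$\frac{\partial\log\lambda_l}{\partial\nu_j}=H_l(s_j)^2,\qquad\frac{\partial\log\lambda_l}{\partial s_j}=2\nu_jH_l(s_j)H_l'(s_j).$$
The ratio is invariant under scaling of $\nu$, so stationarity gives $H_m(s_j)=\varepsilon_jH_1(s_j)$ with $\varepsilon_j=\pm1$. It also gives $H_m'(s_j)=\varepsilon_jH_1'(s_j)$, unless $s_j$ is an endpoint of the interval. Hence $H_m-H_1$ and $H_m+H_1$ together have at least $2n-2$ zeros, counted with multiplicity.

The coefficient of $k(s-s_j)$ in $H_m\pm H_1$ is $\nu_jH_1(s_j)(\varepsilon_j/\lambda_m\pm1/\lambda_1)$. It has the sign of $v^{(m)}_j$, because $\lambda_m<\lambda_1$. By Lemma 7, each of the two functions has at most $m-1$ zeros. Therefore $n=m$.

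*Comparison with equal spacing.* All eigenvalues now lie in $[\rho\lambda_1,\lambda_1]$. Changing the signs of the entries of a test vector preserves its norm. So for all real $w_i$ and all signs $\zeta_i$,
$$\sum_{i,j}(\zeta_i\zeta_j-\rho)\,w_iw_j\,k(s_i-s_j)\ge0.\tag{10}$$

Put $\Delta_j=s_{j+1}-s_j$ and $\beta=(1-\rho)/(1+\rho)<1/(\pi-1)$. Applying (10) to two neighboring points gives $k(\Delta_j)\le\beta k(0)<0.387$. On the other hand, $k(s)\ge\frac32x-x^3>0.387$ when $x=e^{-s/2}\in[x_0,1]$. Thus $\Delta_j\ge s_0$.

Next, use (10) with $w_i=1$ and $\zeta_i=(-1)^i$, and set $\Delta_m=s_0$. For each $n$, at most $n$ of the terms $k(\Delta_{j,n})$ of $\mathcal E$ involve $\Delta_m$, and each is at most $\frac32x_0^n$. Hence
$$m(1-\rho)k(0)-2(1+\rho)\mathcal E(\Delta)\ge-C .$$
The function $\mathcal E$ is convex by Lemma 8 and is invariant under cyclic shifts. So it does not increase when every $\Delta_j$ is replaced by the mean $\bar h$, which satisfies $s_0\le\bar h\le(L+s_0)/m$. This yields
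$$m\bigl(\Sigma_-(\bar h)-\rho\Sigma_+(\bar h)\bigr)\ge-C .$$
Since $\Sigma_+\ge k(0)$, we get $r(\bar h)\ge\rho-C/m$. Therefore either $m\le C/(\rho-\rho')$, or $\bar h\ge h_{\rho'}$ and $m\le(L+s_0)/h_{\rho'}$.

**3)** Put $h=h_\rho$ and $x=e^{-h/2}<0.15$. The eigenvalues of the Toeplitz matrix $(k((i-j)h))_{ij}$ lie in the range of its symbol $f(\theta)=\sum_{n\in\mathbb Z}k(nh)\cos n\theta$. For $0\le\theta\le\pi$, we have $|\sin n\theta|\le n\sin\theta$, so (9) gives
$$-f'(\theta)\ge3x\sin\theta\Bigl(1-\tfrac23x^2-\sum_{n\ge2}n^2x^{n-1}\Bigr)\ge3x\sin\theta\,(0.985-0.873)\ge0 .$$
The range of $f$ is therefore $[\Sigma_-(h),\Sigma_+(h)]$, which proves the claim. ∎

## References

[1] Y. Takeishi, M. Iida, and J. Takeuchi, "Approximate spectral decomposition of Fisher information matrix for simple ReLU networks," arXiv:2111.15256, 2021.

[2] Y. Cho and L. K. Saul, "Kernel methods for deep learning," *NeurIPS*, 2009.

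[3] A. Bietti and J. Mairal, "On the inductive bias of neural tangent kernels," *NeurIPS*, 2019.

[4] J. Takeuchi, Y. Takeishi, N. Murata, K. Mimura, K. L. K. Ho, and H. Nagaoka, "Neural tangent kernels and Fisher information matrices for simple ReLU networks with random hidden weights," arXiv:2507.18555, 2025.

[5] X. Liu, T. Mao, and J. Xu, "Condition numbers and eigenvalue spectra of shallow networks on spheres," arXiv:2511.02625, 2025.

[6] M. Murray, H. Jin, B. Bowman, and G. Montúfar, "Characterizing the spectrum of the NTK via a power series expansion," *ICLR*, 2023, arXiv:2211.07844.

[7] M. S. Ashbaugh and R. D. Benguria, "A sharp bound for the ratio of the first two eigenvalues of Dirichlet Laplacians and extensions," *Ann. of Math.*, vol. 135, 1992.

[8] S.-Y. Cheng, "Eigenfunctions and nodal sets," *Comment. Math. Helv.*, vol. 51, 1976.

[9] Y. Colin de Verdière, "Construction de laplaciens dont une partie finie du spectre est donnée," *Ann. Sci. École Norm. Sup.*, vol. 20, 1987.

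[10] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[11] A. Bietti and F. Bach, "Deep equals shallow for ReLU networks in kernel regimes," *ICLR*, 2021.

[12] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, 2002.

[13] J. B. Keller, "The minimum ratio of two eigenvalues," *SIAM J. Appl. Math.*, vol. 31, 1976.

[14] F. L. Bauer, "Optimally scaled matrices," *Numer. Math.*, vol. 5, 1963.

[15] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.

[16] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.
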